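# The Exact Complexity of Proper Brave Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji introduced proper brave induction, which selects the constant-free hypotheses that bravely explain an observation and leave an inclusion-minimal set of answer sets. His complexity theorem leaves gaps for two problems: whether a solution exists, and whether a given hypothesis is a proper solution. We close all these gaps in the propositional case, where the input is ground and lists the Herbrand base. Existence is $\Sigma_2^P$-complete for normal programs, disjunctive programs and clausal theories. Properness is $\Pi_2^P$-complete for normal programs, $D_2^P$-complete for disjunctive programs, and EXPTIME-complete for clausal theories. Hence, under the original definition, which does not limit the size of hypotheses, the $\Pi_3^P$ upper bound stated for clausal theories fails unless $\mathrm{EXPTIME}=\Pi_3^P$. We also classify both problems when a unary bound on the ground size of hypotheses is given. Properness is then $\Pi_2^P$-complete for normal programs and $\Pi_3^P$-complete in the other two cases.

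**Keywords:** Proper brave induction · Computational complexity · Inductive logic programming · Answer set programming

## 1 Introduction

A logical setting for concept-learning specifies when a hypothesis $H$ explains an observation $O$ under background knowledge $B$ [5]. In *brave induction*, due to Sakama and Inoue [13], it suffices that one minimal model or answer set of $B\cup H$ satisfies $O$. Many hypotheses meet this requirement. Ji [10] therefore proposed *proper brave induction*, where hypotheses contain no constants and a solution is rejected if another solution leaves a proper subset of its answer sets.

*Example 1.* One of two students gives a talk, and the first always uses slides:

$$B:\ talk(a)\vee talk(b),\quad slides(a)\leftarrow talk(a),\qquad O:\ talk(a).$$

The empty hypothesis is a solution, with minimal models $M=\{talk(a),slides(a)\}$ and $\{talk(b)\}$. The constraint $\leftarrow talk(X),\mathit{not}\ slides(X)$ leaves only $M$, so the empty hypothesis is not proper among answer set programs.

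It is proper among clausal theories. Indeed, a constant-free theory that holds in $M$ also holds in $\{talk(b),slides(b)\}$. This set is a model of $B$, so it contains a minimal model other than $M$.

The example shows that keeping one minimal model may oblige a clausal hypothesis to keep another. We prove that chains of such obligations can simulate alternating polynomial-space computations, whereas negation as failure cuts them short.

The main theorem of [10] states the bounds in the middle column below. In the propositional case, we prove completeness for the classes on the right.

| Problem | Stated in [10] | This paper |
|---|---|---|
| Existence, normal programs | NP-hard, in $\Sigma_2^P$ | $\Sigma_2^P$ |
| Existence, disjunctive programs or clausal theories | $\Sigma_2^P$-hard, in $\Sigma_3^P$ | $\Sigma_2^P$ |
| Properness, normal programs | co-NP-hard, in $\Pi_2^P$ | $\Pi_2^P$ |
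| Properness, disjunctive programs | $\Pi_2^P$-hard, in $\Pi_3^P$ | $D_2^P$ |
| Properness, clausal theories | $\Pi_2^P$-hard, in $\Pi_3^P$ | EXPTIME |

The last row is a correction. The membership argument in [10] guesses a better hypothesis, and we show that every better hypothesis may have an exponential ground instantiation. That argument is valid when the ground size of hypotheses is bounded in unary, and we determine the exact complexity under this reading as well.

We first characterize the answer sets that constant-free hypotheses can produce. We then derive the upper bounds and give matching reductions.

## 2 Preliminaries

The language is function-free and has no equality. It has a finite nonempty set $C$ of constants and a finite nonempty set of predicates of positive arity. Its *Herbrand base* $HB$ is the set of ground atoms, and an *interpretation* is a subset of $HB$. All hypotheses are written in this language.

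### 2.1 Clausal Theories and Answer Set Programs

A *disjunctive logic program* (DLP) is a finite set of rules

$$A_1\vee\dots\vee A_k\leftarrow A_{k+1},\dots,A_m,\mathit{not}\ A_{m+1},\dots,\mathit{not}\ A_n.$$

We treat the head, the positive body and the negative body as sets. A rule with $k=0$ is a *constraint*. A *normal logic program* (NLP) has $k\le1$ in all rules. A *clausal theory* (CT) is identified with a program without $\mathit{not}$.

A program $P$ stands for its ground instantiation $gr(P)$, and $Mod(P)$ is its set of classical models. The *reduct* $P^N$ keeps the ground rules whose negative bodies are disjoint from $N$ and erases these negative bodies. An interpretation $N$ is an *answer set* of $P$ if it is a minimal model of $P^N$, and $AS(P)$ is the set of answer sets. For a clausal theory these are the minimal models.

We use three standard facts.

- **(F1)** $N\models P$ iff $N\models P^N$. If $N\subseteq M$, then $P^M\subseteq P^N$.
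- **(F2)** $AS(P)\cap Mod(Q)\subseteq AS(P\cup Q)$, with equality if $Q$ consists of constraints.
- **(F3)** A model $M$ of an NLP $P$ is an answer set iff it has a *derivation*. This is an enumeration $A_1,\dots,A_m$ of $M$ in which each $A_i$ is the head of a rule of $gr(P)$ whose positive body lies in $\{A_1,\dots,A_{i-1}\}$ and whose negative body is disjoint from $M$.

### 2.2 Proper Brave Induction

There are three settings, NLP, DLP and CT. In each, the background knowledge and all hypotheses belong to the named class. An observation is a set of ground literals in the first two settings and a ground clausal theory in the third.

**Definition 1 ([10, 13]).** *A constant-free program $H$ is a* solution *if some member of $AS(B\cup H)$ satisfies $O$. An* improvement *of $H$ is a solution $H'$ with $AS(B\cup H')\subsetneq AS(B\cup H)$. A solution without an improvement is* proper.

As $HB$ is finite, a proper solution exists whenever a solution does.

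### 2.3 Complexity Classes

Reductions are polynomial-time many-one reductions. The class $D_2^P$ consists of the intersections of a $\Sigma_2^P$ language with a $\Pi_2^P$ language.

**Proposition 1 (Known results).**

1. *For ground programs, checking an answer set is in P for NLPs and in co-NP for DLPs. Deciding whether an atom belongs to some answer set is NP-complete for NLPs and $\Sigma_2^P$-complete for clausal theories and DLPs. Deciding whether a DLP has an answer set is $\Sigma_2^P$-complete [4, 7].*
2. *For $\varphi$ in CNF, the truth of $\forall\mathbf x\exists\mathbf y\,\varphi$ is $\Pi_2^P$-complete, and that of $\exists\mathbf x\forall\mathbf y\exists\mathbf z\,\varphi$ is $\Sigma_3^P$-complete [15].*
3. *Alternating polynomial space equals EXPTIME [3].*

We identify a truth assignment with its set of true literals, and write $\bar\ell$ for the complement of a literal $\ell$. After adding dummy variables, every quantifier block has at least two variables.

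## 3 Motivations

The upper bounds in [10] are obtained by guessing a solution or an improvement and checking it with an oracle. This requires a witness of polynomial size. Definition 1 promises no such witness, since it ranges over all constant-free programs.

There are two ways to proceed. One can keep the definition and reason about interpretations instead of hypotheses, or one can add a size bound. We do both. The *size* of $H$ is the number of atom occurrences in $gr(H)$.

**Definition 2.** *The input consists of the list $HB$, ground background knowledge $B$, and an observation $O$.*

- Existence *asks whether there is a solution.*
- Properness *also receives a constant-free $H$, presented as $gr(H)$, and asks whether $H$ is a proper solution.*
- Bounded Existence *and* Bounded Properness *also receive an integer $k$ in unary. All hypotheses, including $H$ and its improvements, must have size at most $k$.*

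Ground presentation is the convention of [10, Section 5]. Listing $HB$ costs only polynomial space when arities are bounded, and our reductions use arities at most two.

## 4 Constant-Free Hypotheses

Any map $h:C\to C$, injective or not, acts on ground atoms and rules. Throughout, "map" means such a function. Put

$$h^{-1}(M)=\{A\in HB\mid h(A)\in M\},\qquad {\downarrow}M=\{h^{-1}(M)\mid h:C\to C\}.$$

For a family $\mathcal D$ of interpretations, let ${\downarrow}\mathcal D=\bigcup_{M\in\mathcal D}{\downarrow}M$. Then $\mathcal D\subseteq{\downarrow}\mathcal D={\downarrow}{\downarrow}\mathcal D$.

For a ground program $R$, let $\widehat R$ result from replacing each constant $c$ by its own variable $X_c$. Thus $gr(\widehat R)=\bigcup_h h(R)$. If $H$ is constant-free, then $h(gr(H))\subseteq gr(H)$ for every $h$. Directly from the definitions,

$$K\models h(R)^N\quad\text{iff}\quad h^{-1}(K)\models R^{h^{-1}(N)}.\tag{1}$$

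The next proposition is a form of the classical method of diagrams.

**Proposition 2.**

1. *If $H$ is constant-free and $K\models H^N$, then $h^{-1}(K)\models H^{h^{-1}(N)}$ for every $h$. In particular, ${\downarrow}Mod(H)=Mod(H)$.*
2. *If ${\downarrow}\mathcal D=\mathcal D$, there are a constant-free clausal theory $T_{\mathcal D}$ and a set $G_{\mathcal D}$ of constant-free constraints with $Mod(T_{\mathcal D})=Mod(G_{\mathcal D})=\mathcal D$.*

*Proof.* For the first part, apply (1) to $R=gr(H)$, and then take $K=N$.

For the second, consider for each $N\notin\mathcal D$ the clause $\bigvee(HB\setminus N)\leftarrow N$ and the constraint $\leftarrow N,\mathit{not}\,(HB\setminus N)$. Each is falsified by $N$ alone. By (1), after replacing constants by variables, each is falsified by $I$ exactly when $N\in{\downarrow}I$. Let $T_{\mathcal D}$ collect the resulting clauses and $G_{\mathcal D}$ the constraints. Their models are the $I$ with ${\downarrow}I\subseteq\mathcal D$, that is, the members of $\mathcal D$. ∎

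Fix $B$, and for a model $M$ of $B$ define

$$\mathcal J(M)=\{J\subsetneq M\mid J\models B^M\}.$$

These are the sets that a hypothesis must exclude to make $M$ an answer set.

**Proposition 3 (Attainable answer sets).** *For a model $M$ of a DLP $B$, the following are equivalent:*

- *(a) $M\in AS(B\cup H)$ for some constant-free DLP $H$;*
- *(b) $M\in AS(B\cup H)$ for some constant-free clausal theory $H$;*
- *(c) ${\downarrow}M\cap\mathcal J(M)=\emptyset$.*

*Proof.* Assume (a), and suppose $J\in{\downarrow}M\cap\mathcal J(M)$. Then $J\models H$ by Proposition 2, so $J\models H^M$ by (F1). This contradicts the minimality of $M$, and (c) follows. Given (c), the theory $T_{{\downarrow}M}$ holds in $M$ and in no member of $\mathcal J(M)$, which gives (b). Clearly (b) implies (a). ∎

With disjunction and negation available, each attainable $M$ has a least family of answer sets that must accompany it. Let $\mathcal S_M$ consist of the $N\in{\downarrow}M\cap Mod(B)$ such that, for every $K\in\mathcal J(N)$,

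$$\text{some }h\text{ satisfies }h^{-1}(N)\subseteq M\text{ and }h^{-1}(K)\in\mathcal J(M).\tag{2}$$

**Proposition 4 (Disjunctive programs).** *Let $H$ be a constant-free DLP and $M\in AS(B\cup H)$. Then $M\in\mathcal S_M\subseteq AS(B\cup H)$, and $\mathcal S_M=AS(B\cup H_M)$ for a constant-free DLP $H_M$.*

*Consequently, in the DLP setting a solution $H$ is proper iff $AS(B\cup H)\subseteq\mathcal S_M$ for every $M\in AS(B\cup H)$ that satisfies $O$.*

*Proof.* We use one rule per excluded set, as in [1, 6]. Let $R$ consist of the rules

$$r_J:\quad\bigvee(M\setminus J)\leftarrow J,\ \mathit{not}\,(HB\setminus M)\qquad(J\in\mathcal J(M)).$$

Let $K\subseteq N$. Then $K$ falsifies $\{r_J\}^N$ iff $N\subseteq M$ and $K=J$. By (1), $K$ falsifies $\widehat R^N$ iff (2) holds. We claim that

$$K\models H^N\quad\text{implies}\quad K\models\widehat R^N.\tag{3}$$

Otherwise take $h$ as in (2). By Proposition 2, $h^{-1}(K)$ satisfies $H^{h^{-1}(N)}$, and hence $H^M$ by (F1). It also lies in $\mathcal J(M)$, contradicting $M\in AS(B\cup H)$.

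Every $N\in{\downarrow}M$ is a model of $H$, and so of $\widehat R$ by (3) with $K=N$. Put $H_M=\widehat R\cup G_{{\downarrow}M}$. By (F2),

$$AS(B\cup H_M)=AS(B\cup\widehat R)\cap{\downarrow}M=\mathcal S_M.$$

The identity map shows $M\in\mathcal S_M$. If $N\in\mathcal S_M$, then $N\models B\cup H$, and by (3) no member of $\mathcal J(N)$ satisfies $H^N$. Thus $N\in AS(B\cup H)$.

For the consequence, if $M\models O$ and $\mathcal S_M\ne AS(B\cup H)$, then $H_M$ is an improvement. Conversely, let $H'$ be an improvement and let $M\in AS(B\cup H')$ satisfy $O$. The first part, applied to $H'$, gives $\mathcal S_M\subseteq AS(B\cup H')\subsetneq AS(B\cup H)$. ∎

For normal programs, the rules other than constraints can be kept few. A *support* of $M$ is a ground NLP $R$ with at most $|M|$ rules such that $M\in AS(B\cup R)$ and $M\models\widehat R$.

**Proposition 5 (Normal programs).** *Let $B$ be an NLP.*

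1. *If $R$ is a support of $M$, then $AS(B\cup\widehat R)\cap{\downarrow}M$ contains $M$ and equals $AS(B\cup H)$ for a constant-free NLP $H$.*
2. *If $H$ is a constant-free NLP and $M\in AS(B\cup H)$, then $M$ has a support $R$ with $AS(B\cup\widehat R)\cap{\downarrow}M\subseteq AS(B\cup H)$.*

*Proof.* For the first part, take $H=\widehat R\cup G_{{\downarrow}M}$ and use (F2).

For the second, let $R$ consist of the rules of $gr(H)$ used in a derivation of $M$. Since $gr(\widehat R)\subseteq gr(H)$, this is a support. Every member of ${\downarrow}M$ satisfies $H$, so (F2) gives the inclusion. ∎

Both propositions rely on $G_{{\downarrow}M}$, which removes answer sets without creating new ones. Clauses need not behave in this way. Call a family $\mathcal T$ *closed* if every model of $B$ in ${\downarrow}\mathcal T$ contains a member of $\mathcal T$ as a subset.

**Proposition 6 (Clausal theories).** *Let $B$ and $H$ be clausal theories, with $H$ constant-free, and let $\mathcal T\subseteq AS(B\cup H)$. Then $\mathcal T=AS(B\cup H')$ for some constant-free clausal theory $H'$ iff $\mathcal T$ is closed.*

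*Proof.* Suppose $\mathcal T=AS(B\cup H')$. A model of $B$ in ${\downarrow}\mathcal T$ satisfies $H'$, so it contains a minimal model of $B\cup H'$.

Conversely, let $\mathcal T$ be closed and put $H'=T_{{\downarrow}\mathcal T}$. Then $Mod(H')\subseteq Mod(H)$. The members of $\mathcal T$ are models of $B\cup H'$, and are minimal because they are minimal models of $B\cup H$. By closedness there are no other minimal models. ∎

## 5 Computational Complexity

We prove the upper and lower bounds in a series of lemmas and collect them in Theorem 1.

### 5.1 Upper Bounds

**Lemma 1.**

1. *Existence is in $\Sigma_2^P$ in all three settings. For NLPs with only unary predicates it is in NP.*
2. *Properness is in $\Pi_2^P$ for NLPs, in $D_2^P$ for DLPs, and in EXPTIME for CTs.*
3. *Bounded Existence is in NP for NLPs and in $\Sigma_2^P$ otherwise. Bounded Properness is in $\Pi_2^P$ for NLPs and in $\Pi_3^P$ otherwise.*

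*Proof.* *Part 1.* For DLPs and CTs, guess a model $M$ of $B$ and $O$. Condition (c) of Proposition 3 is a co-NP test.

For NLPs, by Proposition 5, guess $M\models O$ and a support $R$. The only test not evidently polynomial is $M\models\widehat R$, which is in co-NP. With unary predicates, $M$ falsifies $h(r)$ iff, for each constant $c$ of $r$, the choice of $h(c)$ gives the required truth values to the atoms of $r$ containing $c$. These choices are independent, so the test is polynomial.

*Part 2, NLPs.* Being a solution is in NP. By Proposition 5, a solution $H$ has an improvement iff there are $M\models O$, a support $R$ of $M$, and $N\in AS(B\cup H)$ with

$$AS(B\cup\widehat R)\cap{\downarrow}M\subseteq AS(B\cup H)\setminus\{N\}.\tag{4}$$

For a support $R$, failure of (4) is in NP. Guess $h$, and check that $I=h^{-1}(M)$ is a model of $B$ outside the right-hand side. Then guess a derivation of $I$ using rules of $B$ and rules $h'(r)$ with $r\in R$. The condition $I\models\widehat R$ is automatic, since $M\models\widehat R$. So the criterion for an improvement is in $\Sigma_2^P$, and Properness is in $\Pi_2^P$.

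*Part 2, DLPs.* Being a solution is in $\Sigma_2^P$. The criterion of Proposition 4 fails iff there are $M,N\in AS(B\cup H)$ with $M\models O$ such that either $N\notin{\downarrow}M$, or some $K\in\mathcal J(N)$ violates (2). Once $M$, $N$, the alternative and $K$ are guessed, all remaining tests are in co-NP. So the criterion is in $\Pi_2^P$.

*Part 2, CTs.* All interpretations and maps can be listed in exponential time, and so can $\mathcal S=AS(B\cup H)$. For each $N\in\mathcal S$, start with $\mathcal T=\mathcal S\setminus\{N\}$. Repeatedly delete any $M\in\mathcal T$ for which some model of $B$ in ${\downarrow}M$ contains no member of $\mathcal T$. No member of a closed subfamily is ever deleted, so the result is the greatest closed subfamily of $\mathcal S\setminus\{N\}$. By Proposition 6, $H$ is proper iff $\mathcal S$ contains a model of $O$ and none of these subfamilies does.

*Part 3.* A ground program is the instantiation of a constant-free one iff it is closed under all maps. It suffices to test transpositions and maps that move a single constant, as these generate all maps. Thus a hypothesis of size at most $k$ can be guessed in polynomial time.

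For Bounded Existence, guess the hypothesis together with an answer set. For Bounded Properness, use the argument of [10]. Being a solution, and non-inclusion between the answer sets of two ground programs, are in NP for NLPs and in $\Sigma_2^P$ otherwise. A guessed improvement can therefore be checked with the corresponding oracle. ∎

### 5.2 Existence of Solutions

For a propositional program $P$, let $P^t$ be obtained by replacing each atom $A$ with $t(c_A)$ and adding $t(1)\leftarrow$ and $\leftarrow t(0)$. Adding a true and a false instance of a predicate is an idea from [10]. The first assertion below essentially restates lower bounds of that paper, and we include its short proof.

**Lemma 2.** *Existence and Bounded Existence are NP-hard for NLPs and $\Sigma_2^P$-hard for DLPs and CTs, even with one unary predicate. For NLPs, Existence is $\Sigma_2^P$-hard with unary predicates and one binary predicate.*

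*Proof.* Let $B=P^t$ and $O=\{t(c_A)\}$. If $M\models B$, then maps into $\{0,1\}$ show that ${\downarrow}M$ contains every interpretation. By Proposition 3, $M$ can be made an answer set only if it is already an answer set of $B$. So a solution exists iff $\emptyset$ is one, iff $A$ belongs to an answer set of $P$. The first assertion follows.

For the second, take $\Phi=\forall\mathbf x\exists\mathbf y\,\varphi$ with $\mathbf x=x_1,\dots,x_n$. Put $L_i=\{x_i,\bar x_i\}$ for $i\le n$, and let $L_{n+1},\dots,L_m$ be the clauses of $\varphi$. The constants are the numbers $1,\dots,m$ and the pairs $\langle i,\ell\rangle$ with $\ell\in L_i$. For an assignment $\alpha$ to $\mathbf x$, let $D_\alpha$ consist of:

- $g(c)$ for every constant $c\ne1$;
- $q_i(i)$ and $e(i,j)$ for all numbers $i,j$;
- $q_i(\langle i,\ell\rangle)$ whenever $i>n$ or $\ell\in\alpha$;
- $e(\langle i,\ell\rangle,\langle j,\ell'\rangle)$ whenever $\ell'\ne\bar\ell$.

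The last item is a variant of the graph in Karp's reduction to Clique [11]. Put $M_\alpha=HB\setminus D_\alpha$, and write $A_\ell=q_i(\langle i,\ell\rangle)$ for $i\le n$ and $\ell\in L_i$. Let $O=\{g(1)\}$, and let $B$ consist of:

- $\leftarrow\mathit{not}\ g(1)$;
- $A\leftarrow g(1)$ for each atom $A\ne g(1)$ that lies in every $M_\alpha$;
- $\leftarrow A$ for each atom $A$ that lies in no $M_\alpha$;
- $A_\ell\leftarrow g(1),\mathit{not}\ A_{\bar\ell}$ and $\leftarrow A_\ell,A_{\bar\ell}$ for each literal $\ell$ over $\mathbf x$.

The models of $B$ are the $M_\alpha$, and $\mathcal J(M_\alpha)$ consists of the subsets of $M_\alpha$ that omit $g(1)$. Hence $h^{-1}(M_\alpha)\in\mathcal J(M_\alpha)$ iff

$$h(D_\alpha)\subseteq D_\alpha\quad\text{and}\quad h(1)\ne1.\tag{5}$$

We claim that such an $h$ exists iff $\alpha$ extends to a model of $\varphi$. Given an extension, choose a true literal $\ell_i\in L_i$ for each $i$. Send $i$ to $\langle i,\ell_i\rangle$ and fix all pairs. This map satisfies (5).

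Conversely, assume (5). The atom $q_1(1)$ forces $h(1)$ to be a pair, and then $e(1,i)$ forces every $h(i)$ to be a pair. The atoms $q_i(i)$ give $h(i)=\langle i,\ell_i\rangle$, with $\ell_i\in\alpha$ for $i\le n$. The atoms $e(i,j)$ show that no two $\ell_i$ are complementary. This proves the claim.

If $\Phi$ is true, Proposition 3 now excludes every solution. If $\Phi$ is false, choose $\alpha$ for which no $h$ satisfies (5), and let $R=\{g(1)\leftarrow\mathit{not}\ D_\alpha\}$. An instance of $\widehat R$ whose body holds in $M_\alpha$ comes from a map with $h(D_\alpha)\subseteq D_\alpha$, so its head is $g(1)$. Thus $M_\alpha\models\widehat R$. The reduct contains the fact $g(1)$, so $M_\alpha\in AS(B\cup\widehat R)$. Hence a normal solution exists iff $\Phi$ is false. ∎

### 5.3 Properness for Answer Set Programs

**Lemma 3.** *For NLPs, Properness and Bounded Properness are $\Pi_2^P$-hard, even with only unary predicates.*

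*Proof.* Take $\Phi=\forall\mathbf x\exists\mathbf y\,\varphi$. We may assume that the all-true assignment $\alpha_0$ to $\mathbf x$ extends to a model of $\varphi$. To arrange this, add one new universal variable as a disjunct to every clause.

Let $s$ be another new variable and $V=\mathbf x\cup\mathbf y\cup\{s\}$. The constants are $a$ and the literals over $V$. The predicates are $u$, $t$, and $p_\ell$ for each literal $\ell$ over $\mathbf x$. For an assignment $\gamma$ to $V$, put

$$M_\gamma=\{u(a)\}\cup\{t(\ell)\mid\ell\in\gamma\}\cup\{p_\ell(a)\mid\ell\text{ a literal over }\mathbf x\}.$$

Let $O=\{t(s)\}$, and let $B$ consist of:

- the fact $u(a)$, and $\leftarrow A$ for every atom $A$ that lies in no $M_\gamma$;
- $t(\ell)\leftarrow\mathit{not}\ t(\bar\ell)$ and $\leftarrow t(\ell),t(\bar\ell)$ for each literal $\ell$ over $V$;
- $\leftarrow t(\bar s),t(\bar\ell_1),\dots,t(\bar\ell_j)$ for each clause $\ell_1\vee\dots\vee\ell_j$ of $\varphi$;
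- for each literal $\ell$ over $\mathbf x$, the constraint $\leftarrow\mathit{not}\ p_\ell(a)$ and the rules

$$p_{\bar\ell}(a)\leftarrow p_\ell(a),t(s),\qquad p_{\bar\ell}(a)\leftarrow p_\ell(a),t(\ell).\tag{6}$$

The models of $B$ are the $M_\gamma$ with $\gamma\models s\vee\varphi$. For an assignment $\alpha$ to $\mathbf x$, let $H_\alpha=\{p_\ell(X)\leftarrow u(X)\mid\ell\in\alpha\}$. By (F3), $AS(B\cup H_\alpha)$ equals

$$\mathcal A_\alpha=\{M_\delta\mid s\in\delta\}\cup\{M_\delta\mid\bar s\in\delta,\ \alpha\subseteq\delta,\ \delta\models\varphi\}.$$

In particular, every $H_\alpha$ is a solution.

We claim that every normal solution $H'$ satisfies $\mathcal A_\alpha\subseteq AS(B\cup H')$ for some $\alpha$. Take an answer set $M_\gamma$ of $B\cup H'$ and a derivation of it. Its $u$-atom and $t$-atoms are facts of the reduct, so we may list them first. Let $\alpha$ contain $\ell$ iff $p_\ell(a)$ precedes $p_{\bar\ell}(a)$.

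Given $M_\delta\in\mathcal A_\alpha$, let $\pi$ exchange the two literals of each variable on which $\gamma$ and $\delta$ differ, and fix all other constants. Then $M_\delta=\pi(M_\gamma)=\pi^{-1}(M_\gamma)$, so $M_\delta\models B\cup H'$. Apply $\pi$ to the derivation. Each step remains justified:

- The $u$-atom and the $t$-atoms are again facts of the reduct of $B$.
- A step that used $r\in gr(H')$ can use $\pi(r)\in gr(H')$.
- A step that derived $p_{\bar\ell}(a)$ by (6) has $\ell\in\alpha$. Since $s\in\delta$ or $\alpha\subseteq\delta$, one of the rules (6) applies again.

So $M_\delta\in AS(B\cup H')$, and the claim holds.

Take $H=H_{\alpha_0}$. If $\Phi$ is false, some $\alpha$ does not extend to a model of $\varphi$. Then $\mathcal A_\alpha\subsetneq\mathcal A_{\alpha_0}$, and $H_\alpha$ is an improvement of the same size as $H$.

If $\Phi$ is true, each $\mathcal A_\alpha$ has a member $M_\delta$ with $\alpha\cup\{\bar s\}\subseteq\delta$. Then $\mathcal A_\alpha\subseteq\mathcal A_{\alpha_0}$ forces $\alpha=\alpha_0$, and by the claim $H$ has no improvement. For the bounded problem, let $k$ be the size of $H$. ∎

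**Lemma 4.** *For DLPs, Properness is $D_2^P$-hard, even with two unary predicates and $H=\emptyset$.*

*Proof.* By Proposition 1, it is $D_2^P$-hard to decide, for propositional DLPs $P_1,P_2$, whether $P_1$ has an answer set and $P_2$ has none. Take new atoms $s_1,s_2$. Let $P$ consist of $s_1\leftarrow\mathit{not}\ s_2$, $s_2\leftarrow\mathit{not}\ s_1$, and the rules of each $P_i$ with $s_i$ added to their bodies. Its answer sets are the sets $I\cup\{s_i\}$ with $I\in AS(P_i)$. Put

$$B=P^t\cup\{u(0)\leftarrow t(c_{s_2})\},\qquad O=\{t(c_{s_1})\}.$$

The empty hypothesis is a solution iff $P_1$ has an answer set. Assume that it is. If $P_2$ also has an answer set, then $\{\leftarrow u(X)\}$ is an improvement.

Otherwise no answer set of $B$ contains a $u$-atom. Maps into $\{0,1\}$ then give $N\in{\downarrow}M$ for all $M,N\in AS(B)$. By Proposition 2 and (F2), a hypothesis that keeps one answer set of $B$ keeps them all. Hence $\emptyset$ is proper. ∎

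### 5.4 Properness for Clausal Theories

For ground clausal theories $B_1,B_2$, the theory $\{D_1\vee D_2\mid D_1\in B_1,\ D_2\in B_2\}$ has the models $Mod(B_1)\cup Mod(B_2)$. So we may take the union of a fixed number of model families at polynomial cost and without new atoms.

A *demand circuit* $\Gamma$ is a Boolean circuit with $n$ inputs, arbitrary gates of fan-in at most two, and output gates $o_{j,i,e}$ for $j\in\{1,2\}$, $i\le n$ and $e\in\{0,1\}$. It assigns to $v\in\{0,1\}^n$ the two subcubes

$$\Delta_j(v)=\{w\in\{0,1\}^n\mid o_{j,i,w_i}(v)=1\text{ for all }i\},$$

which are required to be nonempty. A set $U\subseteq\{0,1\}^n$ is *$\Gamma$-closed* if it meets both $\Delta_1(v)$ and $\Delta_2(v)$ for every $v\in U$.

**Lemma 5.** *For every language in EXPTIME, an input can be transformed in polynomial time into a demand circuit $\Gamma$ and a string $s$ such that the input is in the language iff $\{0,1\}^n$ is the only $\Gamma$-closed set containing $s$.*

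*Proof.* Take an alternating polynomial-space machine for the language. Encode its configurations on the input by strings in $\{0,1\}^m$. Each string is existential, universal, accepting or rejecting, and invalid encodings count as rejecting. Each string $z$ has two successors $y(z,0)$ and $y(z,1)$, possibly equal. For a halting string both are $z$.

The *winning* strings form the least set containing the accepting strings, the existential strings with a winning successor, and the universal strings whose successors are both winning. The *rank* of a winning string is the stage at which it enters this set. After adding a dummy first step from a configuration $z_0$, the input is accepted iff $y(z_0,0)$ is winning.

Let $n=m+2$ and $s=(0,z_0,0)$. For $u\in\{0,1\}^{m+1}$, write $y=y(u)$ and define the demands as follows, with addition modulo $2^{m+1}$.

| $v$ | $\Delta_1(v)$ | $\Delta_2(v)$ |
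|---|---|---|
| $(0,u)$, $y$ existential | $\{(0,y,0)\}$ | $\{(0,y,1)\}$ |
| $(0,u)$, $y$ universal or rejecting | $\{(0,y,0),(0,y,1)\}$ | $\Delta_1(v)$ |
| $(0,u)$, $y$ accepting | $\{(1,0^{m+1})\}$ | $\Delta_1(v)$ |
| $(1,u)$ | $\{(1,u+1)\}$ | $\{(0,u)\}$ |

These are nonempty subcubes, and a circuit for them can be built in polynomial time.

If the input is not accepted, then $\{(0,u)\mid y(u)\text{ is not winning}\}$ is a $\Gamma$-closed proper subset containing $s$.

If it is accepted, let $U$ be $\Gamma$-closed with $s\in U$. Choose $(0,u)\in U$ such that $y=y(u)$ is winning and has least rank. If $y$ were existential, $U$ would contain both strings $(0,y,b)$, and one of them would give a winning successor of smaller rank. If $y$ were universal, $U$ would contain one of them, and either gives a winning successor of smaller rank. So $y$ is accepting. The last two rows now put every $(1,u')$, and then every $(0,u')$, into $U$. ∎

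**Lemma 6.** *For CTs, Properness is EXPTIME-hard, even with four constants, only unary predicates, and $H=\emptyset$.*

*Proof.* Take a demand circuit $\Gamma$ and a string $s$. The set $\Omega$ of predicates consists of $b_i^0,b_i^1$ for $i\le n$ and $g^0,g^1$ for every gate $g$, including the input gates. The constants are $c_0,\dots,c_3$. We write an interpretation as $\langle\tau_0,\dots,\tau_3\rangle$, where $\tau_j\subseteq\Omega$ is the set of predicates true of $c_j$.

Let $g(v)$ be the value of gate $g$ on input $v$, and put

$$\nu(v)=\{b_i^{v_i}\mid i\le n\},\qquad \delta_j(v)=\{g^{g(v)}\mid g\text{ a gate}\}\cup\{b_i^e\mid o_{j,i,e}(v)=1\}.$$

Thus $\nu(w)\subseteq\delta_j(v)$ iff $w\in\Delta_j(v)$. We construct $B$ so that its models are exactly

$$M_v=\langle\nu(v),\delta_1(v),\delta_2(v),\Omega\rangle\quad\text{and}\quad N_\tau=\langle\tau,\Omega,\Omega,\Omega\rangle,$$

where $v\in\{0,1\}^n$, and $\tau$ ranges over the subsets of $\Omega$ that meet every $\{b_i^0,b_i^1\}$.

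In the first family, the atoms $b_i^1(c_0)$ are free. Following the circuit, every other atom is a fixed Boolean function of at most two earlier atoms, which takes a constant number of clauses to express. The second family is defined by unit clauses and the clauses $b_i^0(c_0)\vee b_i^1(c_0)$. Taking the union gives $B$ in polynomial time.

The $M_v$ are pairwise incomparable, and $M_w\subseteq N_\tau$ iff $\nu(w)\subseteq\tau$. Every $N_\tau$ properly contains some $M_w$. Hence $AS(B)=\{M_v\mid v\in\{0,1\}^n\}$.

Next we find the models of $B$ in ${\downarrow}M_v$. A quadruple lies in ${\downarrow}M_v$ iff each of its components is a component of $M_v$. The only component of $M_v$ without gate predicates is $\nu(v)$, so $M_w\in{\downarrow}M_v$ only for $w=v$. The models in question are therefore

$$M_v,\quad N_{\nu(v)},\quad N_\Omega,\quad N_{\delta_1(v)},\quad N_{\delta_2(v)}.$$

The first three contain $M_v$, and $N_{\delta_j(v)}$ contains $M_w$ iff $w\in\Delta_j(v)$. Consequently,

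$$\{M_v\mid v\in U\}\text{ is closed}\quad\text{iff}\quad U\text{ is }\Gamma\text{-closed}.\tag{7}$$

Let $O=\{b_i^{s_i}(c_0)\mid i\le n\}$. The only minimal model of $B$ satisfying $O$ is $M_s$. By Proposition 6 and (7), $\emptyset$ is proper iff $\{0,1\}^n$ is the only $\Gamma$-closed set containing $s$. Lemma 5 completes the proof. ∎

The same construction shows, without any complexity assumption, that ground improvements can be too large to guess.

**Proposition 7.** *For each $m\ge2$ there is a CT instance of size polynomial in $m$ in which $\emptyset$ is a solution and has an improvement, but the ground instantiation of every improvement has at least $2^{m-1}$ clauses.*

*Proof.* For $v=(u_1,\dots,u_m,b)$, compute the carries $d_1=1$ and $d_{i+1}=d_i\wedge u_i$, and put

$$\sigma(v)=\bigl(u_1\oplus d_1,\dots,u_m\oplus d_m,\ b\oplus(d_1\oplus\dots\oplus d_m)\bigr).$$

Let $\Gamma$ be this circuit, together with the negations of its outputs, so that $\Delta_1(v)=\Delta_2(v)=\{\sigma(v)\}$. The function $\sigma$ increments $u$ modulo $2^m$ and preserves the parity of the number of ones in $v$. So it has exactly two cycles, the even strings and the odd strings.

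Apply the construction of Lemma 6 with $s=0^{m+1}$. By Proposition 6 and (7), improvements exist, and each improvement $H'$ leaves exactly the $M_v$ with $v$ even. By (F2), $M_v\models H'$ iff $v$ is even.

Now fix $u_1=0$. Then $d_i=0$ for $i\ge2$. Every gate, and hence the truth value of every atom in $M_v$, is a constant or a literal in the remaining $m$ bits. Substituting these into $gr(H')$ gives a CNF for even parity on $m$ variables. A non-tautological clause implied by parity mentions all variables, so it excludes only one of the $2^{m-1}$ odd assignments. ∎

### 5.5 Hypotheses of Bounded Size

**Lemma 7.** *For DLPs and CTs, Bounded Properness is $\Pi_3^P$-hard, even with one constant and only unary predicates.*

*Proof.* With one constant, every ground program is the instantiation of a constant-free program, so we use propositional notation.

Take $\Phi=\exists\mathbf x\forall\mathbf y\exists\mathbf z\,\varphi$ with $\mathbf x=x_1,\dots,x_n$. The atoms are the literals over the variables of $\Phi$, together with $r_1,\dots,r_n,o,w$. Put $E_i=\{x_i,\bar x_i\}$, $H=\{r_1,\dots,r_n\}$ and $F=H\cup E_1\cup\dots\cup E_n$. Let $Z$ be the set of all literals over $\mathbf z$, and let $\alpha,\beta,\gamma$ range over assignments to $\mathbf x,\mathbf y,\mathbf z$ respectively.

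Let $B$ be a clausal theory whose models form the six families

$$\begin{aligned}
M&=F\cup\{o\}, & K_i&=M\setminus(E_i\cup\{r_i\}),\\
Q&=H\cup\{w\}, & Q_i&=(F\setminus E_i)\cup\{w\},\\
N_\beta&=F\cup\{w\}\cup\beta\cup Z,\quad & W_{\alpha\beta\gamma}&=H\cup\alpha\cup\beta\cup\gamma\quad(\alpha\cup\beta\cup\gamma\models\varphi).
\end{aligned}$$

Each family is defined by unit clauses, equivalences, exactly-one conditions and, in the last case, the clauses of $\varphi$. So $B$ can be built in polynomial time.

Let $O=H\cup\{o\}$ and $k=n$, and regard $H$ as a set of facts. The minimal models of $B\cup H$ are $M$, $Q$ and the $W_{\alpha\beta\gamma}$. Thus $H$ is a solution.

Let $H'$ be any DLP solution of size at most $n$. The only model of $B$ satisfying $O$ is $M$, so $M\in AS(B\cup H')$. For each $i$, some rule of $(H')^M$ is therefore true in $M$ and false in $K_i$. Its head meets $M$ in a nonempty subset of $E_i\cup\{r_i\}$. These $n$ rules are distinct. By the size bound, $H'$ consists of exactly $n$ facts, one from each $E_i\cup\{r_i\}$.

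Conversely, every such set $H'$ of facts is a clausal solution. Put $\alpha=H'\setminus H$, a possibly partial assignment. The models of $B\cup H'$ are the models of $B\cup H$ that contain $\alpha$. There are three cases.

- If $\alpha$ is empty, then $H'=H$.
- If $\alpha$ is nonempty and misses some $E_i$, then $Q_i$ remains a model. The only model of $B$ properly inside it is $Q$, which is excluded. So $Q_i$ is a new minimal model, and $H'$ is not an improvement.
- If $\alpha$ is total, the remaining models are $M$, all $N_\beta$, and the $W_{\alpha\beta\gamma}$ for this $\alpha$. The minimal model $Q$ is lost, and $N_\beta$ becomes minimal iff no $\gamma$ makes $\alpha\cup\beta\cup\gamma$ satisfy $\varphi$. So $H'$ is an improvement iff $\forall\mathbf y\exists\mathbf z\,\varphi$ holds under $\alpha$.

Hence, in both settings, $H$ has no improvement of size at most $k$ iff $\Phi$ is false. ∎

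### 5.6 The Classification

**Theorem 1.** *The problems of Definition 2 are complete for the following classes.*

| | NLP | DLP | CT |
|---|---|---|---|
| Existence | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Sigma_2^P$ |
| Properness | $\Pi_2^P$ | $D_2^P$ | EXPTIME |
| Bounded Existence | NP | $\Sigma_2^P$ | $\Sigma_2^P$ |
| Bounded Properness | $\Pi_2^P$ | $\Pi_3^P$ | $\Pi_3^P$ |

*If all predicates are unary, Existence for NLPs is NP-complete and the other eleven entries are unchanged.*

*Proof.* Lemma 1 gives the upper bounds. Lemma 2 gives hardness for the first and third rows. Lemmas 3, 4 and 6 give hardness for the second row, and Lemmas 3 and 7 for the fourth. Only the second reduction in Lemma 2 uses a non-unary predicate. ∎

**Corollary 1.** *Properness for clausal theories belongs to $\Pi_3^P$ iff $\mathrm{EXPTIME}=\Pi_3^P$.*

## 6 Related Work

The closest work is Ji's Theorem 1 [10], and we know of no later work that narrows its gaps. Its two remaining statements, on checking a solution of ordinary brave induction, are already completeness results. Sakama and Inoue [13] analyzed brave induction when hypotheses may contain constants, and found existence NP-complete. Law, Russo and Broda [12] classified verification and satisfiability for several frameworks for learning answer set programs. Their propositional tasks list the candidate rules in the input, so hypotheses have polynomial size.

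Gottlob, Leone and Scarcello [8] proved that finding a short function-free Horn clause consistent with given examples is $\Sigma_2^P$-complete as a decision problem. Ten Cate, Dalmau, Funk and Lutz [2] studied most-specific fitting conjunctive queries, which are close in spirit to proper solutions. Hosemann, Jung, Lutz and Rudolph [9] studied fitting dependencies to finite structures. Both papers use homomorphisms to characterize fittings, as our Section 4 does. Their examples are given explicitly, whereas the answer sets here are implicit and change with the hypothesis.

Several of our tools have propositional predecessors. The pairs $K\subseteq N$ in Proposition 4 come from Turner's SE-models [14]. The rules $r_J$ follow the countermodel constructions of Cabalar and Ferraris [1] and of Eiter et al. [6]. Section 4 combines these tools with invariance under maps of the constants.

## 7 Conclusion

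We determined the complexity of existence and properness for constant-free brave induction in the propositional case, with and without a unary bound on the ground size of hypotheses. Without a bound, the three languages behave differently. Disjunctive programs provide a least family of answer sets around each attainable one. Normal programs require a choice among short supports. Clausal theories require a greatest fixed point over exponentially many minimal models, and properness becomes EXPTIME-complete. A natural next step is to apply the characterizations of Section 4 to proper cautious induction.
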